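\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\kk}{\mathbf k}
\newcommand{\Price}{\textsc{Price}}
\newcommand{\Network}{\textsc{Network}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Coase Meets Karp]{Coase Meets Karp: Computational Lower Bounds for Production Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
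Kikuchi, Nishimura, Stachurski and Zhang obtain equilibria of Coasian production chains and networks from noncontractive dynamic programs. We locate the point at which their network model stops being computationally tractable. Fix a positive rational transaction cost and a strictly convex production cost $c$ that satisfies mild curvature and computability conditions. The input is a convex, piecewise linear assembly cost. If $c'(0)>0$, or if assembly costs are linear, the equilibrium price can be computed in time polynomial in the input length and the number of digits requested. If $c'(0)=0$, a single kink makes this problem NP-hard. When $c$ is quadratic and $c'(0)>0$ is part of the input, the equilibrium number of firms is NP-hard to approximate within an exponential factor, even with two kinks and at most four layers, although the price has a fully polynomial approximation scheme. We also give an unconditional lower bound for algorithms that evaluate a convex assembly cost point by point.

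\medskip
\noindent\textbf{JEL Classification:} C61, C63, D21, L23
\end{abstract}

\maketitle

\section{Introduction}

Many questions about supply chains concern their shape: how many firms take part in making a good, how many tiers lie between raw inputs and the final product, and how many suppliers each firm deals with. Models in the tradition of \citet{coase} answer these questions by letting firms weigh the rising cost of in-house work against the cost of using the market. Once firms can have several suppliers, closed-form solutions are rare, and predictions are read from computed equilibria (see, e.g., \citealp{kns}; \citealp{yz}).

\citet{knsz}, henceforth KNSZ, organize these computations around dynamic programs with a negative discount rate. An important constant in their analysis is the scale $\eta$ beyond which a firm begins to subcontract. It is positive exactly when the production cost $c$ has $c'(0)>0$. For chains, KNSZ show that value function iteration is exact after $\lceil 1/\eta\rceil$ steps, and they handle $c'(0)=0$ through an Euler equation. For networks, in which firms also choose a number of suppliers $k$ at assembly cost $g(k)$, they obtain convergence of value function iteration when $c'(0)>0$. One might hope that a better algorithm would bring networks level with chains, solving them efficiently however small $\eta$ is.

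We show that this is impossible, even when $c$ and $g$ are both convex. The results are of two kinds. The first holds the technology fixed. For every rational transaction cost and every $c$ satisfying Assumption~\ref{a:c} below, the equilibrium price can be computed to a requested number of digits in polynomial time if and only if $c'(0)>0$, unless $\mathsf P=\mathsf{NP}$. The hypothesis used by KNSZ is therefore the exact boundary of tractability. There is an equally sharp boundary in the assembly cost: linear $g$ is always easy, while one kink is enough for hardness.

The second kind stays inside the hypotheses of KNSZ, taking $c$ to be quadratic with $c'(0)>0$ given in the input. Here it is NP-hard to estimate the number of firms to within a factor exponential in the input length. This contrasts with the price, which can be found to relative accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$. We also show, without any complexity assumption, that finding the equilibrium network can require on the order of $\eta^{-1/2}$ evaluations of $g$.

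On the algorithmic side, the work nearest to ours is \citet{yz}, who prove global stability for the network model and give a convergent grid method. \citet{psy} have since established convergence of value and policy iteration for a wide class of noncontractive programs. These results concern convergence, and we know of no earlier lower bound for the model.\footnote{\citet{ct} give evaluation lower bounds for discounted control problems. Hardness results for other economies with production include \citet{pw}, \citet{gv} and \citet{hm}. They encode instances using many goods or heterogeneous agents. Here there is one final good, firms are identical, and the economies in Theorem~\ref{t:kink} are described by three numbers.}

On the technical side, we use Lagrangian duality to make the market indifferent, to first order, among many networks. The tie is then broken by an arithmetic problem, which in our main reductions is the quadratic congruence problem of \citet{ma}. The closest precedent that we know for number-theoretic hardness in a small production model is \citet{st}, who show that joint replenishment of two items is as hard as factoring.\footnote{We parameterize integer points near a hyperbola by a difference of squares, as in Fermat's factoring method. Section~\ref{s:oracle} exploits gaps between products of two nearly equal integers, a subject studied by \citet{chan}. Theorem~\ref{t:table} replaces summands by primes of prescribed size. This is a known device from the problem of finding a divisor in an interval, where it is usually attributed to Kilian and Parberry.}

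Section~\ref{s:model} states the computational problems and identifies the easy cases. Section~\ref{s:fixed} treats a fixed technology and Section~\ref{s:firms} treats the number of firms. Section~\ref{s:oracle} gives the unconditional bound, and Section~\ref{s:conc} concludes. All proofs are in the appendix.

\section{Equilibrium as a Computational Problem}\label{s:model}

\subsection{Set Up}

We use the model in Section~5.2 of KNSZ. A unit mass of tasks must be completed. A firm that performs mass $v$ in house pays $c(v)$, and a firm with $k$ suppliers pays $g(k)$ for assembly. Every purchase costs the buyer $\beta:=1+\tau$ times its face value. The transaction cost $\tau>0$ is rational and fixed throughout.

\begin{assumption}\label{a:c}
Production costs are $c(v)=av+c_0(v)$, where $a=c'(0)\geq0$ is rational. The function $c_0$ is fixed, is $C^1$ on $\RR_+$ and $C^2$ on $(0,\infty)$, and has $c_0(0)=c_0'(0)=0$. For some $E\geq1$ and all $v>0$,
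\[
c_0'(v)>0\quad\text{and}\quad \frac1E\leq\frac{v\,c_0''(v)}{c_0'(v)}\leq E .
\]
At rational $v$, both $c_0(v)$ and $c_0'(v)$ can be computed to within $2^{-m}$ in time polynomial in $m$ and the length of $v$.
\end{assumption}

The assumption covers $c(v)=v^r$ for every rational $r>1$, including the cost $v^{1.5}$ with which KNSZ illustrate their network model.\footnote{Only values on $[0,1]$ affect the economy. A cost such as $e^{10v}-1$ therefore also qualifies, once it is continued quadratically beyond $1$.}

\begin{assumption}\label{a:g}
The assembly cost $g\colon\NN\to\RR_+$ has $g(1)=0$, and its slopes $g(k+1)-g(k)$ are positive and nondecreasing in $k$.
\end{assumption}

A \emph{kink} is an integer at which the slope changes. KNSZ do not require $g$ to be convex, so imposing convexity strengthens our lower bounds.

Each firm in layer $i\geq0$ performs mass $v_i\geq0$ and divides its remaining tasks equally among $k_i\in\NN$ suppliers. Layer $i$ has $N_i:=k_0\cdots k_{i-1}$ firms, with $N_0=1$, and is \emph{active} if $v_i>0$. A \emph{plan} for mass $s$ is a pair $(\{v_i\},\{k_i\})$ with $\sum_iN_iv_i=s$. Its stages are $s_0=s$ and $s_{i+1}=(s_i-v_i)/k_i$.

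\begin{definition}\label{d:eq}
An \emph{equilibrium} is a price function $p\colon[0,1]\to\RR_+$ and a plan for mass $1$ such that
\begin{enumerate}
\item $p(0)=0$,
\item $p(s)\leq c(s-t)+g(k)+\beta k\,p(t/k)$ for all $0\leq t\leq s\leq1$ and $k\in\NN$, and
\item $p(s_i)=c(v_i)+g(k_i)+\beta k_i\,p(s_{i+1})$ for all $i$.
\end{enumerate}
\end{definition}

When $c'(0)>0$, Proposition~5.1 of KNSZ obtains an equilibrium from the Bellman equation
\begin{equation}\label{eq:bell}
p(s)=\min_{0\leq t\leq s,\;k\in\NN}\{c(s-t)+g(k)+\beta k\,p(t/k)\}.
\end{equation}

\subsection{Equivalence}

A \emph{network} is a sequence $\kk=\{k_i\}$ in which finitely many entries greater than one are followed by ones. We omit the ones when writing it. Its cost is $C(\kk):=P(\kk)+A(\kk)$, where
\[
P(\kk):=\min\Big\{\sum_i\beta^iN_ic(v_i): v_i\geq0,\ \sum_iN_iv_i=1\Big\},
\qquad
A(\kk):=\sum_i\beta^iN_ig(k_i).
\]

\begin{proposition}\label{p:eq}
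An equilibrium exists. In every equilibrium, $\{k_i\}$ is a network that minimizes $C$, the allocation $\{v_i\}$ attains $P$, and $p(1)=W:=\min_\kk C(\kk)$.
\end{proposition}

This is the familiar link between equilibrium and cost minimization. We record it because we need it for $c'(0)=0$ as well as for $c'(0)>0$.

\subsection{Tractable Cases}

Except in Section~\ref{s:oracle}, an input consists of $a$ and a finite list of the kinks and rational slopes of $g$, all in binary. Let $L$ be its length. Given also an integer $m$, we consider two problems.
\begin{itemize}
\item \Price: find a rational number within $2^{-m}$ of $p(1)$.
\item \Network: find a network $\kk$ with $C(\kk)\leq p(1)+2^{-m}$.
\end{itemize}
Polynomial time means polynomial in $L+m$. For $a>0$, define $\eta>0$ by $c'(\eta)=\beta c'(0)$. Up to truncation at $1$, this is the constant used by KNSZ.

\begin{proposition}\label{p:easy}
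The cost of a given network can be computed to within $2^{-m}$ in time polynomial in $L$, $m$ and the length of the network. In addition:
\begin{enumerate}
\item If $g$ is linear, both problems can be solved in polynomial time.
\item If $a>0$, both problems can be solved in time $(1+\eta^{-2})(L+m)^{O(1)}$.
\item In all cases, $p(1)$ can be approximated within a factor $1+\epsilon$ in time polynomial in $L$ and $1/\epsilon$.
\end{enumerate}
\end{proposition}

By the first sentence, hardness of \Price\ carries over to \Network, and hence to finding an exact equilibrium network.

\subsection{The Source of Difficulty}

Suppose that tasks carry a shadow price $\lambda$. Lemma~\ref{l:dec} writes the cost of a network as
\[
C(\kk)=\text{constant}+\sum_iN_i\rho_i(k_i)+\Delta(\kk).
\]
Here $\rho_i(k)$ is the loss, at the shadow price, from having $k$ suppliers in layer $i$. The term $\Delta$ is the cost of adjusting firm sizes so that the tasks add up to one.

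A downstream firm values an extra supplier more than an upstream firm does, so different layers operate on different parts of $g$. One convex $g$ can therefore leave each layer indifferent over its own interval of supplier numbers. The market must then minimize $\Delta$, which means bringing a product of integers close to a target.

\section{Application: A Fixed Technology}\label{s:fixed}

In this section $c$ is fixed and only the assembly cost varies.

\subsection{One Kink}

\begin{theorem}\label{t:kink}
Fix a rational $\tau>0$ and a cost $c$ satisfying Assumption~\ref{a:c}. If $c'(0)>0$, then \Price\ and \Network\ can be solved in polynomial time. If $c'(0)=0$, both are NP-hard, even when $g$ has one kink and only layers $0$ and $1$ have multiple suppliers in equilibrium.
\end{theorem}

The reduction uses the following problem. Given integers $0\leq\alpha<b$ and $1\leq\zeta\leq b$, call $z\in\{1,\ldots,b\}$ a \emph{root} if $z^2\equiv\alpha\pmod b$. It is NP-complete to decide whether there is a root $z\leq\zeta$, even on instances for which a root is known to exist.\footnote{See \citet{ma} and Problem AN1 of \citet{gj}, where solutions modulo every prime power in $b$ may be supplied with the instance. \citet{jkl} give a strengthened version of the reduction.}

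From $\alpha$ and $b$ we construct a kink and two slopes. In the resulting economy the equilibrium network is unique, and each firm in layer $1$ has exactly $b^6-z^*$ suppliers, where $z^*$ is the least root. The first difference between an easy and a hard assembly cost is thus a single change of slope.

\subsection{Few Suppliers per Firm}

Firms in Theorem~\ref{t:kink} have exponentially many suppliers. One might suspect that the difficulty lies in the size of the choice set in \eqref{eq:bell}. The next result shows that it remains when all relevant values of $k$ can be scanned in polynomial time.

\begin{theorem}\label{t:table}
Fix a rational $\tau>0$ and a cost $c$ satisfying Assumption~\ref{a:c} with $c'(0)=0$. Then \Price\ and \Network\ are NP-hard even when the input lists $g(1),\ldots,g(\bar k)$ in full, for some $\bar k$ with $g(\bar k)>c(1)$.
\end{theorem}

No firm would use $\bar k$ or more suppliers, since it could make the whole good for less. The economies in this theorem have many branching layers.

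\section{Application: The Number of Firms}\label{s:firms}

The preceding lower bounds for the price ask for many digits, as they must by part~3 of Proposition~\ref{p:easy}. We now show that even a very rough description of the network is hard to obtain. Take
\begin{equation}\label{eq:quad}
c(v)=av+v^2/2,\qquad a>0,
\end{equation}
with $a$ given in the input. All hypotheses of Proposition~5.1 of KNSZ hold, and $\eta=\tau a$. Let $F$ be the number of firms in active layers.

\begin{theorem}\label{t:firms}
For every rational $\tau>0$ there is a $\delta>0$ such that, for costs \eqref{eq:quad} and $g$ with two kinks, it is NP-hard to approximate the equilibrium value of $F$ within a factor $2^{\delta L}$. This holds on a class of economies in which every equilibrium has three or four active layers and an explicit formula gives $p(1)$ up to relative error $2^{-\delta L}$. On the same class, \Price\ is NP-hard, and so is determining the number of active layers.
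\end{theorem}

If there are several equilibria, the theorem applies whichever one is approximated. The factor is best possible up to the constant $\delta$, because $1\leq F\leq2^{O(L)}$ in every economy with costs \eqref{eq:quad}.\footnote{The appendix shows that each layer has at most $1+c(1)/g(2)$ firms and that the shadow price is at most $c'(1)$. Hence layer $i$ can be active only if $\beta^ia<c'(1)$.}

In the construction, a fourth layer is exactly at the margin of entry. Depending on the answer to the congruence problem, the best arrangement of the first three layers has slightly too much or slightly too little capacity. In the first case the fourth layer stays out. In the second, the shortfall is covered by a very large number of very small firms. The two outcomes have almost the same price.

\section{Extension: An Unconditional Bound}\label{s:oracle}

Value function iteration and the method of \citet{yz} learn about $g$ by evaluating it. For algorithms of this type, dependence on $1/\eta$ can be established without assuming $\mathsf P\neq\mathsf{NP}$.

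\begin{theorem}\label{t:oracle}
For every rational $\tau>0$ there are a $\gamma>0$ and arbitrarily small $a>0$ with the following property under \eqref{eq:quad}. Suppose that a possibly randomized algorithm accesses $g$ only through exact evaluations and solves \Network\ with $2^{-m}\leq\eta^7$, with probability at least $2/3$, for every $g$ satisfying Assumption~\ref{a:g}. Then it makes at least $\gamma\eta^{-1/2}$ evaluations in the worst case. The bound holds already for economies with three active layers.
\end{theorem}

The algorithm in part~2 of Proposition~\ref{p:easy} also uses $g$ only through evaluations. In this model, then, its factor $\eta^{-2}$ can at best be improved to a smaller power of $1/\eta$.

\section{Conclusion}\label{s:conc}

For a fixed technology in our class, the condition $c'(0)>0$ under which KNSZ solve their network model is necessary and sufficient for polynomial time computation, unless $\mathsf P=\mathsf{NP}$. When $c'(0)$ is positive but part of the input, the price can be approximated efficiently while the number of firms cannot. Neither production nor assembly costs need to be nonconvex for this to happen. It is enough that suppliers come in whole numbers.

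These are worst-case results, and the hard economies are large and finely tuned. We do not claim hardness for a particular parametric assembly cost such as a multiple of $(k-1)^{1.5}$. We also leave open the exact exponent of $1/\eta$ in the evaluation model, which our bounds place between $1/2$ and $2$.

\appendix
\section{Appendix}

Constants implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\tau$ and $c_0$. In each construction we assume that the size parameter ($b$, $R$ or $K$) exceeds such a constant, and $o(1)$ refers to this parameter. Smaller instances can be solved directly.

\subsection{A General Cost Decomposition}

\subsubsection{Duality}

Let $f$ be the inverse of $c_0'$. Assumption~\ref{a:c} gives, for $t\geq1$,
\begin{equation}\label{eq:el}
t^{1/E}f(x)\leq f(tx)\leq t^Ef(x)
\quad\text{and}\quad c(tv)\leq t^{E+1}c(v).
\end{equation}
For $\mu\geq0$, the function $v\mapsto\mu v-\beta^ic(v)$ on $\RR_+$ has maximizer and maximum
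\[
u_i(\mu)=f\big(\max\{\mu\beta^{-i}-a,0\}\big),\qquad
\pi_i(\mu)=\int_0^\mu u_i(x)\,dx .
\]
By \eqref{eq:el},
\begin{equation}\label{eq:decay}
u_{i+1}\leq\beta^{-1/E}u_i ,
\end{equation}
and, when $a=0$,
\begin{equation}\label{eq:a0}
u_{i+1}\geq\beta^{-E}u_i\quad\text{and}\quad\pi_i(\mu)\asymp\mu\,u_i(\mu).
\end{equation}

For a network $\kk$, set $X(\kk,\mu):=\sum_iN_iu_i(\mu)$. By \eqref{eq:decay} this is finite and continuous in $\mu$. It rises from $0$ to $\infty$ and is strictly increasing where positive. Let $\mu_\kk$ solve $X(\kk,\mu)=1$. Since $u_0(c'(1))=1$, we have $\mu_\kk\leq c'(1)$. Any allocation with $\sum_iN_iv_i=1$ satisfies
\[
\sum_i\beta^iN_ic(v_i)\geq\mu-\sum_iN_i\pi_i(\mu),
\]
with equality exactly when $v_i=u_i(\mu)$ for all $i$. Hence $v_i=u_i(\mu_\kk)$ is the unique minimizer defining $P(\kk)$, and
\begin{equation}\label{eq:dual}
P(\kk)=\max_{0\leq\mu\leq c'(1)}\Big\{\mu-\sum_iN_i\pi_i(\mu)\Big\},
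\end{equation}
with the maximum attained at $\mu_\kk$. The same argument applies to any mass $s\in(0,1]$.

\subsubsection{Excess Cost}

Fix $\lambda>0$ and a sequence $V_i\to0$. Unless an argument is shown, $u_i$ and $\pi_i$ are now evaluated at $\lambda$. Define
\[
\rho_i(k):=V_i-\pi_i-kV_{i+1}+\beta^ig(k),\qquad
\Delta(\kk):=\int_\lambda^{\mu_\kk}\big(1-X(\kk,\mu)\big)\,d\mu\geq0,
\]
and let $D(\kk):=C(\kk)-(\lambda-V_0)$ be the \emph{excess cost} of $\kk$.

\begin{lemma}\label{l:dec}
For every network, $D(\kk)=\sum_iN_i\rho_i(k_i)+\Delta(\kk)$.
\end{lemma}

\begin{proof}
The maximand in \eqref{eq:dual} has derivative $1-X(\kk,\mu)$, so $P(\kk)=\lambda-\sum_iN_i\pi_i+\Delta(\kk)$. Since $N_ik_i=N_{i+1}$ and $\{N_i\}$ is bounded, telescoping gives $\sum_iN_i\rho_i(k_i)=V_0-\sum_iN_i\pi_i+A(\kk)$. Combining the two identities proves the claim.
\end{proof}

\begin{lemma}\label{l:mis}
Let $a=0$ and $X=X(\kk,\lambda)$. Then $\Delta(\kk)\gtrsim\lambda\min\{1,(X-1)^2\}$. If $|X-1|\leq1/2$, then also $\Delta(\kk)\lesssim\lambda(X-1)^2$.
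\end{lemma}

\begin{proof}
Let $\ell(t):=\log X(\kk,\lambda\exp t)$. By \eqref{eq:el}, its difference quotients lie in $[1/E,E]$. Its zero $t^*$ therefore satisfies $|\ell(0)|/E\leq|t^*|\leq E|\ell(0)|$. The ratio $\Delta/\lambda$ is the integral of $|1-\exp\ell(t)|\exp t$ over the interval between $0$ and $t^*$.

If $|X-1|\leq1/2$, both the integrand and the length of the interval are $O(|X-1|)$, which gives the upper bound. For the lower bound, put $x:=\min\{1,|\ell(0)|\}\asymp\min\{1,|X-1|\}$. When $|t|\leq x/(2E)$ we have $|\ell(t)|\geq x/2$. The integrand is thus $\gtrsim x$ on a subinterval of length $x/(2E)$.
\end{proof}

\subsubsection{Designing Indifference}

Let $I_i=[\underline k_i,\overline k_i]$ be intervals of integers with $\underline k_i\geq\overline k_{i+1}$ for all $i$ and $I_i=\{1\}$ for $i\geq d$, where $d\geq1$. A network \emph{conforms} if $k_i\in I_i$ for all $i$.

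Suppose that $\pi_d>0$, and set $V_i:=\sum_{j\geq i}\pi_j$ for $i\geq d$. For $i=d-1,\ldots,0$ in turn, let $\sigma_i:=V_{i+1}/\beta^i$. Give $g$ slope $\sigma_i/\sqrt\beta$ on $[\overline k_{i+1},\underline k_i]$ and slope $\sigma_i$ on $I_i$, and put
\[
V_i:=\pi_i+\underline k_iV_{i+1}-\beta^ig(\underline k_i).
\]
Beyond $\overline k_0$, give $g$ any constant slope of at least $\sqrt\beta\,\sigma_0$.

\begin{lemma}\label{l:sel}
This $g$ satisfies Assumption~\ref{a:g}, and its slope rises by a factor of at least $\sqrt\beta$ at each kink. For all $i$ we have $V_i\geq\pi_i+V_{i+1}$, $\rho_i=0$ on $I_i$, and $\rho_i\gtrsim V_{\min\{i+1,d\}}$ off $I_i$.
\end{lemma}

\begin{proof}
We argue by downward induction on $i<d$. If all slopes up to $\overline k_i$ are at most $\sigma_i$, then $\beta^ig(\underline k_i)\leq(\underline k_i-1)V_{i+1}$. This gives $V_i\geq\pi_i+V_{i+1}$ and, for $i\geq1$, $\sigma_{i-1}\geq\beta\sigma_i$, which continues the induction. Consequently, slopes to the left of $I_i$ are at most $\sigma_i/\sqrt\beta$, and slopes to its right are at least $\sqrt\beta\,\sigma_i$. For $i<d$, the claims about $\rho_i$ follow from
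\[
\rho_i(k)=\beta^i\big[g(k)-g(\underline k_i)-\sigma_i(k-\underline k_i)\big].
\]
For $i\geq d$ we have $\rho_i(k)=\beta^ig(k)-(k-1)V_{i+1}$. This vanishes at $k=1$ and is at least $(k-1)(\sqrt\beta-1)V_d$, because every slope is at least $\sigma_{d-1}/\sqrt\beta$.
\end{proof}

\subsection{Proofs for Section~\ref{s:model}}

Let $\bar N:=1+c(1)/g(2)$, so that $\log\bar N=O(L)$ for an input of length $L$.

\begin{proof}[Proof of Proposition~\ref{p:eq}]
Let $w(s)$ be the infimum of $\sum_i\beta^iN_i[c(v_i)+g(k_i)]$ over plans for mass $s\leq1$. A single firm achieves $c(s)\leq c(1)$. Assembly costs are at least $g(2)(\sup_iN_i-1)$, so plans with $\sup_iN_i>\bar N$ can be ignored.

If $k_i=1<k_{i+1}$, exchange these two entries and keep the total mass of each layer fixed. Assembly costs fall strictly. Production costs do not rise, because $N_{i+1}$ grows, the other $N_j$ are unchanged, and $Nc(y/N)$ is nonincreasing in $N$. Finitely many exchanges lead to a network. Since only finitely many networks have $\sup_iN_i\leq\bar N$, the infimum is attained, every optimal plan uses a network, and $w(1)=W$.

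The function $w$ and an optimal plan for mass $1$ form an equilibrium. Condition~1 is clear. Condition~2 holds because one firm can be placed downstream of $k$ copies of an optimal plan for $t/k$. Condition~3 holds because every tail of an optimal plan is optimal.

Now take any equilibrium. Conditions~1 and~2 give $p\leq c$. Applying condition~2 along the first $n$ layers of an optimal plan gives $p(1)\leq W+\beta^nN_nc(s_n)$. For large $n$, \eqref{eq:decay} gives $s_n=\sum_{i\geq n}v_i\lesssim v_n$. By \eqref{eq:el}, the remainder is then $O(\beta^nN_nc(v_n))$, which tends to zero. Thus $p(1)\leq W$. On the other hand, condition~3 and $p\geq0$ show that $p(1)$ is at least the cost of the equilibrium plan. That plan is therefore optimal, and $p(1)=W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:easy}]
A convex function on $\{1,\ldots,n\}$ can be minimized by bisection on the sign of its first difference. If values are known only to within $\xi$, each of the $O(\log n)$ steps loses at most $2n\xi$. Applied on a fine grid, this method computes each $\pi_i(\mu)$ and then the concave maximum \eqref{eq:dual}. The Lipschitz constants have polynomial length, and by \eqref{eq:decay} polynomially many terms of the series suffice. So $C(\kk)$ can be evaluated in polynomial time.

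When all entries except $k_j$ are fixed, every $N_i$ is affine in $k_j$. By \eqref{eq:dual} and convexity of $g$, the cost $C$ is then convex in $k_j$. It can be minimized over $k_j\leq\bar N$ by the same method.

\emph{Part 1.} For linear $g$ we have $A(\kk)=g(2)\sum_i\beta^i(N_{i+1}-N_i)$. Replacing $\kk$ by the one-entry network $(\prod_ik_i)$ does not raise $A$ and does not lower any $N_i$. It therefore suffices to minimize over $k_0$.

\emph{Part 2.} Let $k_j$ be the last entry greater than one in an optimal network, if there is such an entry. Layer $j+1$ is active, since otherwise $k_j=1$ would be cheaper. Hence $\mu_\kk>\beta^{j+1}a$, so $v_j>\eta$ and $N_j<1/\eta$.

For $x\geq1$, there are at most $x^2$ tuples of integers $\geq2$ with product at most $x$, counting the empty tuple. This is clear for $x<2$, and for $x\geq2$ it follows by induction from $1+\sum_{k\geq2}(x/k)^2\leq x^2$. We enumerate the $O(1+\eta^{-2})$ candidates for $(k_0,\ldots,k_{j-1})$ and minimize over $k_j\geq1$ for each.

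\emph{Part 3.} We round the state space, in the manner of \citet{ik}. Take a rational $\epsilon\leq1/4$. By \eqref{eq:decay}, there is a $T=O(\log(\bar N/\epsilon))$ such that layers $i\geq T$ of an optimal plan carry mass at most $\epsilon$. Put $\xi:=\epsilon/T$. Let $\hat k$ denote $k$ rounded down to a power of $1+\xi$. Among integers $k\leq\bar N$, allow only the least one for each value of $\hat k$. With $\hat N_i:=\hat k_0\cdots\hat k_{i-1}$, minimize
\[
\sum_{i<T}\beta^i\hat N_i\big[c(y_i/\hat N_i)+g(k_i)\big]
\]
over allowed $k_i$ and nonnegative multiples $y_i$ of $\xi$ with $1-2\epsilon\leq\sum_iy_i\leq1$. This is a shortest path problem on the polynomially many states $(i,\hat N_i,\sum_{j<i}y_j)$.

We always have $\hat N_i\leq N_i\leq\exp(\epsilon)\hat N_i$ for $i\leq T$. By \eqref{eq:el}, rounding down the $k_i$ and the masses $N_iv_i$ of an optimal plan gives a path of value at most $(1+O(\epsilon))W$. Conversely, rescaling the $y_i$ of any path to sum to one gives a plan whose cost is at most $1+O(\epsilon)$ times the value of the path. Finally, $v_0\gtrsim1/\bar N$ by \eqref{eq:decay}, so $W\geq2^{-O(L)}$ and polynomially many digits of each edge cost suffice. Replacing $\epsilon$ by a constant multiple completes the proof.
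\end{proof}

\subsection{Proofs for Section~\ref{s:fixed}}

Both reductions first define $g$ with real slopes. The slopes, shadow prices and cost gaps involved have logarithms of polynomial size, and all the quantities we use can be computed to polynomially many digits. Indeed, $f$ and the shadow prices are found by bisection, these inversions are well conditioned by \eqref{eq:el}, we have $\pi_i=\lambda u_i-\beta^ic(u_i)$, and all series converge geometrically.

Rounding the slopes with relative error $\xi$ multiplies every $C(\kk)$ by a factor in $[1-\xi,1+\xi]$. Since $W\leq c(1)$, polynomially many digits preserve the gaps established below. They also preserve convexity, because distinct slopes differ by a factor of at least $\sqrt\beta$. We may therefore work with the real slopes.

The next lemma relates integer points near a hyperbola to quadratic congruences.

\begin{lemma}\label{l:hyp}
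Let $B\geq b^5$ and $0\leq\alpha\leq2b^2$ be integers. Let $Q=bB+\omega$ with $\omega=O(1)$, and let $n=BQ+O(1)$. For integers $y$ and $z$ with $|z|\leq b$, put $r:=by+\alpha-z^2$. Then
\begin{equation}\label{eq:hyp}
(n+Bz+y)(Q-z)-(nQ-\alpha B)=Br+(BQ-n)z+y(\omega-z).
\end{equation}
This quantity is $O(b^2)$ if $r=0$, and has absolute value at least $2B/3$ if $r\neq0$.
\end{lemma}

\begin{proof}
Expand the left side and substitute $yQ=ybB+y\omega$ to get \eqref{eq:hyp}. Since $|y|\leq(|r|+2b^2)/b$, the last two terms on the right are $O(|r|+b^2)$. Both claims follow because $r$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kink}]
If $c'(0)>0$, then $\eta$ is a constant and part~2 of Proposition~\ref{p:easy} applies. Suppose that $a=0$. Take a congruence instance with least root $z^*$, and set $B:=b^5$ and $K:=bB-1$.

\textbf{The shadow price.} Let $U:=\sum_{i\geq2}u_i$ and $\omega:=u_1/U$, viewed as functions of $\lambda$. By \eqref{eq:a0}, $\omega\leq\beta^E$. By \eqref{eq:el}, $\log\omega$ is $E$-Lipschitz in $\log\lambda$. For each $n\geq1$ there is a unique solution $\lambda(n)$ to
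\begin{equation}\label{eq:lam}
u_0+nu_1+(nb-\alpha)BU=1 .
\end{equation}
Let $n_0:=bB^2$ and let $\omega_0$ be the value of $\omega$ at $\lambda(n_0)$. Choose an integer $n$ within $1$ of $n_0+B\omega_0$, and fix $\lambda:=\lambda(n)$.

Passing from $n_0$ to $n$ multiplies the coefficients in \eqref{eq:lam} by $1+O(1/K)$. Hence $\lambda/\lambda(n_0)=1+O(1/K)$ by \eqref{eq:el}, and $\omega=\omega_0+O(1/K)$. With $Q:=bB+\omega$ we get $n=BQ+O(1)$, as Lemma~\ref{l:hyp} requires.

Put $M:=nQ-\alpha B\asymp b^{17}$. Equation~\eqref{eq:lam} now reads $u_0+MU=1$, and $u_0\lesssim U$, so $U\asymp1/M$. For a network $(k_0,k_1)$,
\[
X(\kk,\lambda)-1=Ue,\qquad\text{where } e:=k_0(k_1+\omega)-M .
\]
If we write $k_1=bB-z$ and $k_0=n+Bz+y$, then $e$ is the left side of \eqref{eq:hyp}.

\textbf{The assembly cost.} Let $V_i:=\sum_{j\geq i}\pi_j$ for $i\geq2$, so that $V_2\asymp\lambda U$. Set
\[
h:=\lambda BU^2\quad\text{and}\quad\epsilon:=h/(nV_2)=o(1).
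\]
Give $g$ slope $(1-\epsilon)V_2/\beta$ on $[1,K]$. Beyond $K$, give it slope
\[
V_1:=\pi_1+KV_2-\beta g(K)\geq V_2 .
\]
Thus $g$ is convex with one kink. Let $V_0:=\pi_0+KV_1-g(K)$. Direct substitution gives
\begin{align*}
\rho_0(k)&=0\ \text{ for }k\geq K, & \rho_0(k)&\geq(1-1/\beta)V_2\ \text{ for }k<K,\\
\rho_1(k)&=\epsilon V_2(K-k)\ \text{ for }k\leq K, & \rho_1(k)&\geq\tau V_2\ \text{ for }k>K .
\end{align*}
For $i\geq2$ we have $\rho_i(1)=0$, and $\rho_i(k)\geq(\beta(1-\epsilon)-1)V_2$ for $k\geq2$.

By Lemma~\ref{l:dec}, a network has $D\gtrsim V_2\asymp b^{12}h$ unless $k_0\geq K\geq k_1$ and $k_2=1$. If these conditions hold, then $z\geq1$ and
\begin{equation}\label{eq:D}
D(\kk)=h\,\frac{k_0}{n}\,(z-1)+\Delta(\kk).
\end{equation}

\textbf{The optimal network.} Let $\kk^*$ be the network with $z=z^*$ and $y=(z^2-\alpha)/b\in[0,b]$. It satisfies these conditions, with $k_0/n=1+O(1/B)$ and $e=O(b^2)$. Lemma~\ref{l:mis} gives $\Delta\lesssim\lambda U^2b^4=h/b$, so
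\[
D(\kk^*)=h\big(z^*-1+O(1/b)\big).
\]
Consider any other network to which \eqref{eq:D} applies. If $|e|\geq B/2$, Lemma~\ref{l:mis} gives $D\gtrsim\lambda U^2B^2=b^5h$. If $|e|<B/2$, then $k_0\geq(M-B/2)/Q\geq n-1$, and Lemma~\ref{l:hyp} shows that either $z>b$ or $r=0$. As the network differs from $\kk^*$, both cases give $z\geq z^*+1$, and so $D\geq h(1-1/n)z^*$.

Since $z^*\leq b$, every other network costs at least $h/2$ more than $\kk^*$. Therefore
\[
p(1)=\lambda-V_0+h\big(z^*-1+O(1/b)\big).
\]
Because $h\geq b^{-O(1)}$, solving \Price\ with $m=O(\log b)$ reveals $z^*$ and decides whether $z^*\leq\zeta$.
\end{proof}

The next proof uses two published results. First, for all large $x$ there is a prime in $[x,x+x^{2/3}]$ \citep{ingham}. Second, given nonnegative integers $x_1,\ldots,x_n$ and $s$ in unary, it is NP-complete to decide whether there are permutations $\phi,\psi$ of $\{1,\ldots,n\}$ with $x_j+\phi(j)+\psi(j)=s$ for all $j$ \citep{yhl}.

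\begin{proof}[Proof of Theorem~\ref{t:table}]
Given an instance of the second problem, let $H:=2(s+\max_jx_j)+n+1$. Let $w_1,\ldots,w_{2n}$ be the numbers $x_j$ and $H+j$ for $1\leq j\leq n$, and put $t_i:=H+s-1-i$ for $0\leq i<n$. Two of the $w_j$ can sum to some $t_i$ only if they are of different types. The instance is therefore positive exactly when the $w_j$ can be split into pairs with sums $t_0>\cdots>t_{n-1}$.

\textbf{From sums to products.} Let $T$ be an upper bound for all $w_j$ and $t_i$, and let $R:=10(T+1)^2$. We may enlarge $T$ so that $R\geq\beta^{4E}$. By Ingham's theorem, trial division finds in polynomial time primes $q_j$ with
\[
R+w_j\leq q_j/R^3\leq R+w_j+1/10 .
\]
Multiplying two such bounds gives
\[
R+w_j+w_l\leq q_jq_l/R^7\leq R+w_j+w_l+3/10 .
\]
Put $M:=\prod_jq_j\leq R^{9n}$ and $I_i:=[R^7(R+t_i),\,R^7(R+t_i+1/2)]$ for $i<n$. Each $q_j$ lies in $[R^4,2R^4]$ and each $I_i$ in $[R^8,2R^8]$. So a divisor of $M$ lies in $I_i$ exactly when it is a product $q_jq_l$ with $w_j+w_l=t_i$. Hence the instance is positive exactly when $M=k_0\cdots k_{n-1}$ for some $k_i\in I_i$.

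\textbf{The economy.} Let $d:=24n$, let $I_i:=\{R\}$ for $n\leq i<d$, and let $I_i:=\{1\}$ for $i\geq d$. Choose $\lambda$ so that
\[
Y:=\sum_{i\geq n}R^{\min\{i,d\}-n}u_i=1/M .
\]
Take $g$ from Lemma~\ref{l:sel}, with final slope greater than $c(1)$. Then $\bar k:=\overline k_0+1$ is polynomially bounded and $g(\bar k)>c(1)$.

By \eqref{eq:a0}, $u_{i+1}\geq R^{-1/4}u_i$. The terms of $Y$ thus grow geometrically up to $i=d$, and by \eqref{eq:decay} they shrink geometrically afterwards. It follows that $Y\asymp R^{23n}u_d$ and $u_0\leq R^{6n}u_d\leq R^{-17n}Y$. A conforming network has $\sum_{i<n}N_i\leq N_n$, so
\[
X(\kk,\lambda)=\sum_{i<n}N_iu_i+N_nY=\frac{N_n}{M}(1+\xi)
\quad\text{with}\quad0\leq\xi\leq R^{-17n}.
\]

\textbf{The gap.} We apply Lemmas~\ref{l:dec}--\ref{l:sel}. A conforming network with $N_n=M$ has $D\lesssim\lambda R^{-34n}$. A conforming network with $N_n\neq M$ has $|X-1|\geq1/(2M)$, and so $D\gtrsim\lambda R^{-18n}$. A nonconforming network has
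\[
D\gtrsim V_d\gtrsim\lambda u_d\asymp\lambda R^{-23n}/M\geq\lambda R^{-32n}.
\]
Thus $p(1)-(\lambda-V_0)$ is $O(\lambda R^{-34n})$ on positive instances and $\gtrsim\lambda R^{-32n}$ on negative ones. Solving \Price\ with $m=O(n\log R)$ distinguishes the two cases.
\end{proof}

\subsection{Proofs for Section~\ref{s:firms}}

Under \eqref{eq:quad} we have $u_i(\mu)=\max\{\mu\beta^{-i}-a,0\}$ and $\pi_i=\beta^iu_i^2/2$.

\begin{proof}[Proof of Theorem~\ref{t:firms}]
Take a congruence instance that has a root. Replace $\alpha$ by its representative modulo $b$ in $(\zeta^2,\zeta^2+b]$. A root $z$ then satisfies $z\leq\zeta$ if and only if $z^2<\alpha$.

\textbf{The economy.} Let $B$ be $b^6$ times the denominator of $\tau$. Put
\[
\omega:=1+\beta,\quad Q:=bB+\omega,\quad J:=bB+1,\quad K:=bB+b,\quad M:=BQ^2-\alpha B-1 .
\]
Note that $BQ$ is an integer. Let $a:=1/(\beta^3-1+\tau M)$ and $\lambda:=\beta^3a$. Then $u_2=\tau a$, $u_1=\omega u_2$, $u_0+Mu_2=1$, and $u_i=0$ for $i\geq3$. For every network,
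\[
X(\kk,\lambda)-1=u_2e,\qquad\text{where } e:=k_0(k_1+\omega)-M .
\]

Set $V_i:=0$ for $i\geq3$, $V_2:=\pi_2\asymp a^2$ and $V_1:=\pi_1+JV_2$. Let $g_0$ vanish on $[1,J]$, have slope $V_2/\beta$ on $[J,K]$, and have slope $V_1$ beyond $K$. Put $V_0:=\pi_0+KV_1-g_0(K)$. The assembly cost is
\[
g(k):=g_0(k)+\epsilon(k-1),\qquad\epsilon:=a^2/(JM)^3 .
\]
It satisfies Assumption~\ref{a:g} and has two kinks. The input length is $L=O(\log b)$.

Let $\rho_i$ be computed from $g_0$. Lemma~\ref{l:dec} then gives
\[
D(\kk)=\sum_iN_i\rho_i(k_i)+\Delta(\kk)+G(\kk),\qquad
G(\kk):=\epsilon\sum_i\beta^i(N_{i+1}-N_i)\geq0 .
\]
The function $\rho_0$ vanishes on $[K,\infty)$, the function $\rho_1$ vanishes on $[J,K]$, and for $i\geq2$ the function $\rho_i=\beta^ig_0$ vanishes on $[1,J]$. Elsewhere each is $\gtrsim a^2$.

The function $X(\kk,\cdot)$ has slope $S^-:=1+N_1/\beta+N_2/\beta^2$ on $[\lambda/\beta,\lambda]$ and slope $S^+:=S^-+N_3/\beta^3$ on $[\lambda,\beta\lambda]$. Both slopes are at least one, so $\Delta\gtrsim a^2$ if $\mu_\kk\notin[\lambda/\beta,\beta\lambda]$. Otherwise,
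\begin{equation}\label{eq:Dq}
\Delta(\kk)=\frac{u_2^2e^2}{2S^-}\ \text{ if }e\geq0,
\qquad
\Delta(\kk)=\frac{u_2^2e^2}{2S^+}\ \text{ if }e<0 .
\end{equation}

\textbf{Root networks.} For $k_1\in[J,K]$, write $k_1=bB+z$ with $1\leq z\leq b$, and $k_0=B(Q-z)+y$. Lemma~\ref{l:hyp}, with $n=BQ$ and $-z$ in place of $z$, gives
\[
e=Br+y(\omega+z)+1,\qquad r=by+\alpha-z^2 .
\]
Call such a network a \emph{root network} if $r=0$, $k_2\leq J$ and $k_3=1$. Root networks exist, and they have $k_0\geq K$, $N_2=(1+o(1))M$ and $1\leq|e|=O(b^2)$. Moreover, $e<0$ exactly when $y<0$, that is, when $z\leq\zeta$.

For a root network, $S^-\asymp M$ and $S^+\asymp k_2M$. Hence $\mu_\kk=\lambda+o(a)$ and \eqref{eq:Dq} applies. Also $G=O(a^2/(JM)^2)$. We obtain
\begin{equation}\label{eq:root}
D\asymp\frac{a^2e^2}{M}\ \text{ if }z>\zeta,
\qquad
D\asymp\frac{a^2e^2}{k_2M}\ \text{ if }z\leq\zeta .
\end{equation}

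\textbf{Every optimal network is a root network.} By \eqref{eq:root}, an optimal network has $D=O(a^2b^4/M)=o(a^2)$. So all its $\rho_i(k_i)$ vanish and $\mu_\kk\in[\lambda/\beta,\beta\lambda]$. In particular, layer $4$ is inactive, and optimality forces $k_3=1$. Suppose that $r\neq0$. Then $|e|\geq B/2$ by Lemma~\ref{l:hyp}. Since $S^\pm\leq4JN_2\leq4J(M+|e|)$ and $x^2/(M+x)$ increases in $x\geq0$, equation \eqref{eq:Dq} gives
\[
\Delta\gtrsim\frac{a^2B^2}{JM}\asymp\frac{a^2b^5}{M}.
\]
This contradicts $D=O(a^2b^4/M)$.

\textbf{Counting firms.} Suppose that no root is at most $\zeta$. Every optimal network then has $e>0$, so $\mu_\kk<\lambda$. Exactly three layers are active, $F\leq2M$, and $D\gtrsim a^2/M$.

Suppose instead that some root is at most $\zeta$. Using it with $k_2=J$ gives $D=O(a^2b^4/(JM))=o(a^2/M)$. By \eqref{eq:root}, every optimal network has $e<0$, so $\mu_\kk>\lambda$ and exactly four layers are active. If it had $k_2\leq J/2$, raising $k_2$ to $J$ would multiply $S^+$ by at least $3/2$. This would lower $\Delta$ by $\gtrsim a^2/(JM)$, which exceeds the rise in $G$. Hence $k_2>J/2$ and $F\geq JM/3$.

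The two cases differ in the number of active layers, and $O(\log b)$ digits of $p(1)$ also distinguish them. Their values of $F$ differ by a factor of at least $J/6\geq b^7/6$, which exceeds $2^{2\delta L}$ for a small constant $\delta>0$. Finally, $p(1)\geq a\asymp1/M$. In both cases the explicit number $\lambda-V_0$ therefore approximates $p(1)$ with relative error $O(b^4/M^2)$, which is at most $2^{-\delta L}$.
\end{proof}

\subsection{Proofs for Section~\ref{s:oracle}}

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
Take a large integer $Z$, and put $K:=16Z^2$ and $M:=4K^2-K/2$. For $u>0$, let $a:=(K-\beta)u/\tau$ and $\lambda:=\beta^2(a+u)$. Then $u_2=u$, $u_1=Ku$, $u_0=(K+\beta K-\beta)u$ and $u_3=0$. Fix $u$ by $u_0+Mu=1$. This gives $u\asymp K^{-2}$ and $\eta\asymp\lambda\asymp1/K$.

For every network, $X(\kk,\lambda)-1=ue$ with $e:=k_0(k_1+K)-M$. On $[\lambda-u,\lambda+u]$, the function $X(\kk,\cdot)$ has slope $S:=1+N_1/\beta+N_2/\beta^2$. Hence $\Delta=u^2e^2/(2S)$ if $|e|\leq S$, and $\Delta\geq u^2S/2$ otherwise.

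\textbf{Isolating a family of networks.} Let $g_0$ come from Lemma~\ref{l:sel} with $d=2$, $I_0=[3K/2,3K]$ and $I_1=[K-Z,K+Z]$. Then $V_2\asymp u^2$ and $V_1\geq\pi_1\gtrsim K^2u^2$. If $k_0\in I_0$, then $N_i\geq K$ for all $i\geq1$. So every nonconforming network has $D\gtrsim Ku^2$.

For a conforming network, write $k_1=K+z$ and $k_0=2K-z+y$. Then
\[
e=K/2-z^2+y(2K+z)\quad\text{and}\quad K^2\lesssim S\leq(3+o(1))K^2/\beta^2 .
\]
Let $H:=\beta^2u^2/8$. If $y\neq0$, then $|e|\geq(3/2-o(1))K$ and $D\geq(3-o(1))H$. Thus $D\geq2H$ for all networks other than $\kk_z:=(2K-z,K+z)$, $|z|\leq Z$.

\textbf{Making the family tie.} Let $h$ vanish off $I_1$, and on $I_1$ set
\[
h(K+z):=\frac{H-\Delta(\kk_z)}{\beta(2K-z)} .
\]
Put $t:=z/\sqrt K\in[-1/4,1/4]$. The expression $Kh/u^2$ is a rational function of $t$ and $K^{-1/2}$ with no pole at $K^{-1/2}=0$. As $K\to\infty$, it converges uniformly, together with its first two derivatives in $t$, to
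\[
\frac\beta8\Big[\frac12-\Big(\frac12-t^2\Big)^2\Big].
\]
The limit is positive, and so is its second derivative $\beta(2-12t^2)/8$. Hence $0\leq h\lesssim u^2/K$, and $h$ has second differences $\gtrsim u^2/K^2$ at interior points of $I_1$.

All slopes of $g_0$ are $\gtrsim u^2$, and they jump by $\gtrsim u^2$ at both ends of $I_1$. Outside $I_1$, the second differences of $h$ are nonnegative. So $g_1:=g_0+h$ satisfies Assumption~\ref{a:g}, with second differences $\gtrsim u^2/K^2$ throughout $I_1$. Under $g_1$, every $\kk_z$ costs exactly $W_1:=\lambda-V_0+H=O(1/K)$, and every other network costs at least $W_1+H$.

\textbf{Hiding the winner.} For $|z|<Z$, let $g^z$ equal $g_1$ except that its value at $K+z$ is lower by $u^2/K^3$. Assumption~\ref{a:g} still holds. The cost of $\kk_z$ falls by an amount $\asymp K^{-6}$, which exceeds $\eta^7$, and the costs of the other $\kk_{z'}$ do not change. Since $g_1(K+z)\gtrsim Ku^2$, each remaining network costs at least $(1-O(K^{-4}))(W_1+H)$. This exceeds $W_1$, because $H\asymp K^{-4}$ and $W_1=O(1/K)$. So $\kk_z$, which has three active layers, is the only acceptable output for $g^z$.

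Consider an algorithm limited to $q$ evaluations. Fix its random bits and run it on $g_1$. It behaves identically on $g^z$ unless it evaluates $K+z$, so it is correct for at most $q+1$ of the $2Z-1$ values of $z$. Averaging over the random bits, success probability $2/3$ requires $q+1\geq\frac23(2Z-1)$. Since $Z\asymp\eta^{-1/2}$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chan(2006)]{chan}
Chan, T. H. (2006): ``Finding almost squares,'' \emph{Acta Arithmetica}, 121(3).

\bibitem[Chow and Tsitsiklis(1989)]{ct}
Chow, C.-S. and J. N. Tsitsiklis (1989): ``The complexity of dynamic programming,'' \emph{Journal of Complexity}, 5, 466--488.

\bibitem[Coase(1937)]{coase}
Coase, R. H. (1937): ``The nature of the firm,'' \emph{Economica}, 4, 386--405.

\bibitem[Garey and Johnson(1979)]{gj}
Garey, M. R. and D. S. Johnson (1979): \emph{Computers and Intractability}, W. H. Freeman.

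\bibitem[Garg and Vazirani(2013)]{gv}
Garg, J. and V. V. Vazirani (2013): ``On computability of equilibria in markets with production,'' arXiv:1308.5272.

\bibitem[Hajiaghayi and Mahdavi(2026)]{hm}
Hajiaghayi, M. and M. Mahdavi (2026): ``Sharp complexity thresholds for network Cournot competition,'' arXiv:2611.24931.

\bibitem[Ibarra and Kim(1975)]{ik}
Ibarra, O. H. and C. E. Kim (1975): ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{Journal of the ACM}, 22, 463--468.

\bibitem[Ingham(1937)]{ingham}
Ingham, A. E. (1937): ``On the difference between consecutive primes,'' \emph{Quarterly Journal of Mathematics}, 8, 255--266.

\bibitem[Jansen et~al.(2020)]{jkl}
Jansen, K., K.-M. Klein, and A. Lassota (2020): ``The double exponential runtime is tight for 2-stage stochastic ILPs,'' arXiv:2008.12928.

\bibitem[Kikuchi et~al.(2018)]{kns}
Kikuchi, T., K. Nishimura, and J. Stachurski (2018): ``Span of control, transaction costs, and the structure of production chains,'' \emph{Theoretical Economics}, 13, 729--760.

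\bibitem[Kikuchi et~al.(2021)]{knsz}
Kikuchi, T., K. Nishimura, J. Stachurski, and J. Zhang (2021): ``Coase meets Bellman: Dynamic programming for production networks,'' \emph{Journal of Economic Theory}, 196, 105287. arXiv:1908.10557.

\bibitem[Manders and Adleman(1978)]{ma}
Manders, K. L. and L. Adleman (1978): ``NP-complete decision problems for binary quadratics,'' \emph{Journal of Computer and System Sciences}, 16, 168--184.

\bibitem[Papadimitriou and Wilkens(2011)]{pw}
Papadimitriou, C. H. and C. A. Wilkens (2011): ``Economies with non-convex production and complexity equilibria,'' in \emph{Proceedings of the 12th ACM Conference on Electronic Commerce}.

\bibitem[Peng et~al.(2026)]{psy}
Peng, C., J. Stachurski, and J. Yang (2026): ``Dynamic programming without contractivity,'' arXiv:2606.12777.

\bibitem[Schulz and Telha(2020)]{st}
Schulz, A. S. and C. Telha (2020): ``Integer factorization and Riemann's hypothesis: Why two-item joint replenishment is hard,'' arXiv:2007.09045.

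\bibitem[Yu and Zhang(2019)]{yz}
Yu, M. and J. Zhang (2019): ``Equilibrium in production chains with multiple upstream partners,'' \emph{Journal of Mathematical Economics}, 83, 1--10. arXiv:1908.08208.

\bibitem[Yu et~al.(2004)]{yhl}
Yu, W., H. Hoogeveen, and J. K. Lenstra (2004): ``Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard,'' \emph{Journal of Scheduling}, 7, 333--348.

\end{thebibliography}

\end{document}
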